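# Memory Limits of Dynamic Inventory and Pricing Strategies: Compressing Censored and Dependent Demand Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a stockout history a retailer must retain to price and order nearly optimally when demand is censored and serially dependent. Gundem and Qi (2025) restore the Markov property by keeping every observation since the last uncensored period, and they show that one imputed demand cannot replace this block. For their running example, Gaussian AR(1) demand, we determine how far the block can be compressed. First, every continuous summary with $k$ coordinates leaves an error of $\exp(-O(k^2))$ or more in the law of next-period demand. The first $k$ conditional moments attain error $\exp(-\Omega(k^2))$ for stockout runs of every length. Second, the beliefs generated by stockouts have metric entropy of order $\log^{3/2}(1/\epsilon)$. Finally, regret $\epsilon$ is always attainable with $O(\log^{3/2}(1/\epsilon))$ bits of memory, and this order is necessary for a seasonal product, even when the model is known. Consequently, no fixed number of statistics stored at polynomial precision can guarantee a polynomial offline regret rate.

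## 1. Introduction

When a product sells out, the retailer learns only that demand exceeded the stock. If demand is serially dependent, the missing quantity matters for the next price and the next order. Any method that learns from sales logs must decide how to represent this partial information.

Gundem and Qi (2025), hereafter GQ, use the entire current run of stockouts as the state (their Lemmas 1–2). This representation is exact, but its dimension grows linearly with the run length $n$. Their Corollary 1 charges a term geometric in $n$ for longer runs. Reducing that term to $\epsilon$ therefore takes order $\log(1/\epsilon)$ coordinates, or $\log^2(1/\epsilon)$ bits at precision $\epsilon$.

At the other extreme, their Appendix C shows that a single imputed demand does not give a Markov state. We determine what is possible between these two choices.

### 1.1 Motivating Example

Suppose a bakery has sold out on sixteen consecutive days. Weather and prices varied, so some of those stockouts were more surprising than others. To plan tomorrow's production, it could keep all sixteen records, keep only the latest few, or keep the mean, variance and skewness of its unobserved demand.

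These choices scale differently. A window of $k$ days improves accuracy at most geometrically in $k$. With $k$ moments, accuracy improves geometrically in $k^2$, and no continuous summary improves on that order.

### 1.2 Problem Statement, Main Results and Contributions

We ask for the smallest state that supports a given accuracy. Let $\rho\in(0,1)$ be the autoregressive coefficient, and write
$$\ell=\log(1/\rho),\qquad L=\log(1/\epsilon).$$

(i) *The Dimension of the State.* The best error of a continuous $k$-dimensional summary is $\exp(-\Theta(k^2))$. Thus $\Theta(\sqrt L)$ coordinates are necessary and sufficient. Imputing $k$ moments attains this order.

(ii) *The Size of the Belief Set.* The metric entropy of the set of beliefs lies asymptotically between $2/3$ and $\sqrt2$ times $L^{3/2}/\sqrt\ell$.

(iii) *Matching Regret Bounds.* For a seasonal product, the logarithm of the number of memory states needed for regret $\epsilon$ lies asymptotically between $1/(3\sqrt2)$ and $\sqrt2$ times $L^{3/2}/\sqrt\ell$. The upper bound holds for every instance of our model. The exponent $2$ of the history block can therefore be lowered to $3/2$, and no further.

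### 1.3 Literature Review

Bensoussan, Çakanyıldırım and Sethi (2007) formulate the censored newsvendor with Markov demand as a control problem on densities. Braden and Freimer (1991) study demand families that retain a fixed-dimensional sufficient statistic under censoring. Qin et al. (2026) and Han et al. (2026) prove sample-size lower bounds for inventory learning with independent demands. Our lower bounds concern representation and persist with unlimited data.

For partially observed control, Hsu, Lee and Rong (2007) bound planning complexity by the covering number of the reachable beliefs, and Zhu and Lu (2026) use belief covers for offline learning. Kara and Yüksel (2022) analyze finite windows, while Subramanian et al. (2022) analyze approximate information states. Kutay et al. (2026) give general information-theoretic limits for finite-memory controllers. Feng and Meng (2026) obtain logarithmic memory bounds for prediction in a binary hidden Markov model.

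In filtering, Fasano et al. (2021) derive exact filters of growing dimension for thresholded Gaussian observations. Allik et al. (2016) approximate the censored filter by two moments. We know of no earlier result giving the $k^2$ rate or the exponent $3/2$.

Our tools are classical. We use non-colliding paths (Karlin and McGregor 1959), their harmonic functions (Grabiner 1999), and singular-value products (Horn 1950). The antipodal argument follows DeVore, Howard and Micchelli (1989). Turning a belief cover into a policy follows point-based planning (Pineau et al. 2003; Hsu et al. 2007). The new step is to represent the difference between two censoring histories by non-colliding paths, one entering at each stockout, and to bound the resulting determinants from both sides.

## 2. Problem Formulation

### 2.1 Underlying Decision Process and Preliminaries

In period $t=1,2,\dots$, the retailer sees a covariate $X_t$ and inventory $Y_t$. It chooses a price and an order $(P_t,O_t)\in\mathcal A(X_t)$. The covariates form a bounded exogenous Markov chain. The nonempty sets $\mathcal A(x)$ depend measurably on $x$ and lie in a bounded countable subset of $\mathbb R_+^2$.

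The available stock is $\bar Y_t=\min\{Y_t+O_t,y_{\max}\}$, and demand is
$$D_t=(\theta_0+\theta_xX_t-\beta P_t+\rho D_{t-1}+\sigma\xi_t)^+,$$
where $\sigma>0$ and the $\xi_t$ are independent standard normal shocks. Sales, the censoring indicator and remaining inventory are
$$Z_t=\min\{\bar Y_t,D_t\},\qquad \Delta_t=\mathbb I[D_t\le\bar Y_t],\qquad Y_{t+1}=\bar Y_t-Z_t.$$
The reward is
$$R_t=P_tZ_t-C_{1,t}(D_t-Z_t)-C_{2,t}O_t-C_{3,t}Y_{t+1},$$
with costs that are bounded functions of $X_t$.

This is GQ's running example, with exogenous covariates and a finite capacity. We adopt two conventions. Demand is floored at zero. Also, an order can be sold in the period in which it enters the inventory balance, since otherwise $Y_{t+1}$ could disclose a censored demand.

The observed state is $W_t=(X_t,Y_t,Z_{t-1},\Delta_{t-1})$. Initially $\Delta_0=1$ and $Y_1,Z_0\in[0,y_{\max}]$. The value of a policy is $\mathbb E\sum_{t\ge1}\gamma^{t-1}R_t$, where $0<\gamma<1$. As in GQ, regret is measured against the best value attainable from the entire observed history.

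Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on the model, but never on $n$, $k$, $\epsilon$ or the history.

### 2.2 Stockout Runs, Summaries and Memory

Number the periods so that period $0$ is the last uncensored one. Put $s=\sqrt{1-\rho^2}$ and $\tau=\sigma/s$. Define an observable baseline and a hidden deviation by
$$m_0=D_0,\quad m_t=\theta_0+\theta_xX_t-\beta P_t+\rho m_{t-1},\qquad U_0=0,\quad U_t=\rho U_{t-1}+s\xi_t.$$
While the run lasts, $D_t=(m_t+\tau U_t)^+$. Period $t$ is censored exactly when
$$U_t>c_t:=(\bar Y_t-m_t)/\tau.$$
Let $m_{\max}=\max\{y_{\max},\sup|\theta_0+\theta_xx-\beta P|/(1-\rho)\}$. Then $|m_t|\le m_{\max}$ and $|c_t|\le b:=(y_{\max}+m_{\max})/\tau$.

For $c\in[-b,b]^n$, let $z(c)=\Pr(U_1>c_1,\dots,U_n>c_n)$. Conditional on this event, let $\mu_c$ be the law of $U_n$. Let $p_c$ and $S_c$ be the conditional density and survival function of $U_{n+1}$. The belief set is
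$$\mathcal P=\{p_c:\ n\ge0,\ c\in[-b,b]^n\}.$$

**Definition 1.** A *$k$-dimensional summary* is a sequence of continuous maps $f_n:[-b,b]^n\to\mathbb R^k$. Its *defect* is
$$\sup\{\mathrm{TV}(p_c,p_{c'}):\ n\ge1,\ c,c'\in[-b,b]^n,\ f_n(c)=f_n(c')\}.$$

The run length and the baseline are available in addition to the summary. The *moment summary* consists of the first $k$ moments of $\mu_c$. For $k=1$ it is equivalent to GQ's imputed demand.

**Definition 2.** An *$M$-state policy* carries a memory value in $\{1,\dots,M\}$. Its action and its next memory value are functions of $W_t$ and the current memory value. Let $M(\epsilon)$ be the least $M$ for which regret at most $\epsilon$ is attainable.

## 3. Characterizing the Demand Belief under Censoring

### 3.1 Uniform Tails

We first show that beliefs stay tight however long the run lasts.

**Lemma 1.** For every $p_c\in\mathcal P$, we have $p_c(v)\le Ce^{-v^2/3}$ and $S_c(b)\ge1/C$.

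Every period is thus censored with probability at least $1/C$. In particular, GQ's bounded-run condition (their Assumption 2) fails in this example, and runs of all lengths must be considered.

### 3.2 Structure of the Difference Between Two Histories

Interpolate $U$ in continuous time by the Ornstein–Uhlenbeck diffusion $dV=-\ell V\,dt+\sqrt{2\ell}\,dB$. Fix a barrier $\bar c\in[-b,b]^n$. A family of *sources* consists of $\nu_0=\delta_0$ and probability measures $\nu_t$ on $[-b,\bar c_t]$, for $1\le t\le n$.

For each $t$, start an independent copy of the diffusion at time $t$ with law $\nu_t$, and call it path $t$. It *survives* if it exceeds $\bar c_r$ at every integer time $r\in(t,n]$. Let $\Gamma_t$ be the sub-probability law of its position at time $n$ on survival. We write $\Gamma_t(\psi)=\int\psi\,d\Gamma_t$.

**Lemma 2.** (a) Choose paths $t_0<\dots<t_j$, with endpoints $w_0,\dots,w_j$. Let $\mathcal E$ be the event that they all survive and no two meet. Then $\Pr(\mathcal E)>0$, and $w_0>\dots>w_j\ge-b$ on $\mathcal E$. For functions $\psi_i$ of polynomial growth,
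$$\det[\Gamma_{t_r}(\psi_i)]_{i,r=0}^j=\mathbb E\big[\det[\psi_i(w_r)]_{i,r=0}^j;\ \mathcal E\big].\tag{1}$$

(b) Let $c,c'\in[-b,b]^n$ and $\bar c_t=\max\{c_t,c'_t\}$. There are sources and nonnegative weights, with $\omega_0=\omega_0'=1$, such that
$$z(c)\mu_c=\sum_{t=0}^n\omega_t\Gamma_t,\qquad z(c')\mu_{c'}=\sum_{t=0}^n\omega'_t\Gamma_t.\tag{2}$$
For $t\ge1$, we have $\omega_t>0$ exactly when $c_t<c'_t$, and $\omega'_t>0$ exactly when $c'_t<c_t$. The source and weights at time $t$ depend only on thresholds up to time $t$.

It follows that
$$\mu_c-\mu_{c'}=\sum_{t=0}^n a_t\Gamma_t,\qquad a_t=\frac{\omega_t}{z(c)}-\frac{\omega'_t}{z(c')},\tag{3}$$
where $a_t\ne0$ whenever $c_t\ne c'_t$.

### 3.3 The Volume of the Belief Set

Fix an interval $I\subseteq[-b,b]$ of positive length. Split it into $n$ equal intervals $I_0,\dots,I_{n-1}$, listed from right to left. Let $\Psi_i(c)$ be the average of $S_c$ over $I_i$. The next lemma is the basis of our main lower bounds.

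**Lemma 3.** For $n\ge2$, the map $\Psi:[-b,b]^n\to\mathbb R^n$ is injective, and its first and second derivatives have norm at most $e^{Cn}$. At every $c$,
$$|\det D\Psi(c)|\ge\rho^{n^3/3}e^{-Cn^{5/2}}.\tag{4}$$
Consequently, if $\|S_c-S_{c'}\|_{L^2(I)}\le\delta$ for all $c,c'$ in a Borel set $A\subseteq[-b,b]^n$, then
$$\operatorname{vol}(A)\le\delta^n\rho^{-n^3/3}e^{Cn^{5/2}}.\tag{5}$$
The constants depend on $I$ only through its length.

## 4. Theoretical Results

### 4.1 Assumption and Practical Interpretation

Only the lower bounds on regret need an additional assumption.

**Assumption 1 (Seasonal Product).** The covariate indicates whether a period is ordinary, final or closed. Period 1 is ordinary, $Y_1=0$, and $Z_0$ is fixed. Each ordinary period is followed by the final period with a fixed probability in $(0,1)$, and otherwise by another ordinary period.

- In ordinary periods, the action set is finite and fixed. The only other random covariate is the shift $\theta_0+\theta_xX_t$, drawn independently and uniformly from an interval.
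- In the final period, the shift is fixed, the price is 1, and $C_{1,t}=C_{3,t}=0$. The observed ordering cost is independent and uniform on $[0,1]$. Any rational order in $[0,y_{\max}]$ is allowed.
- All later periods are closed, with zero prices and costs.

The retailer thus uses a finite menu during the season and makes one last purchase at a spot cost. The menu and the ordinary-period costs are arbitrary.

### 4.2 A Layerwise Memory Analysis

#### Layer 1: The Number of Coordinates

**Theorem 1.** For all sufficiently large $k$:

(a) Every $k$-dimensional summary has defect at least $\rho^{6k^2}$.

(b) The moment summary has defect at most $\rho^{(1-\rho^2)k^2/25}$. It determines $c$ exactly when $n\le k$.

(c) The summary that keeps the last $k$ thresholds has defect at least $e^{-Ck}$.

The proof is in Appendix B. Part (a) extends GQ's objection to a single imputed value to every finite list of continuous statistics. Part (b) shows that imputation nevertheless has the optimal order once higher moments are included.

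**Managerial insight.** In the worst case, a window needs order $k^2$ periods to match the accuracy of $k$ moments.

#### Layer 2: The Number of Distinguishable Beliefs

Let $\mathcal N(\epsilon)$ be the least number of total-variation balls of radius $\epsilon$ that cover $\mathcal P$.

**Theorem 2.** For all sufficiently small $\epsilon$,
$$\frac23\,\frac{L^{3/2}}{\sqrt\ell}-CL^{5/4}\ \le\ \log\mathcal N(\epsilon)\ \le\ \sqrt2\,\frac{L^{3/2}}{\sqrt\ell}+CL.$$

The proof is in Appendix C. By comparison, the beliefs that follow an uncensored period form a bounded one-parameter family, whose entropy has order $L$.

#### Layer 3: Regret

A policy need not distinguish beliefs that call for the same decision. The next theorem shows that this saves only a constant factor in bits.

**Theorem 3.** For all sufficiently small $\epsilon$:

(a) In every instance of Section 2.1,
$$\log M(\epsilon)\le\sqrt2\,\frac{L^{3/2}}{\sqrt\ell}+CL.$$

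(b) Under Assumption 1,
$$\log M(\epsilon)\ge\frac1{3\sqrt2}\,\frac{L^{3/2}}{\sqrt\ell}-CL^{5/4}.$$

Part (b) holds even if the policy knows the time, uses a shared random seed, and computes its memory value from the entire history preceding the current observation.

The proof is in Appendix D.

**Managerial insight.** The leading memory requirement grows like $(1-\rho)^{-1/2}$ as demand becomes more persistent. The discount factor and the size of the menu affect only the lower-order terms of these bounds.

#### Summary: Consequences for Offline Learning

**Corollary 1.** Some policy that uses only $X_t$, $Y_t$, the run length, the baseline and $k$ imputed moments has regret at most $C\rho^{(1-\rho^2)k^2/50}$.

**Corollary 2.** Let $NT\ge2$ be the offline sample size.

(a) Under Assumption 1, for every fixed $r>0$, every learned policy with at most $(NT)^r$ memory states has regret at least $\exp\{-C_r(\log NT)^{2/3}\}$.

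(b) Suppose the covariate law and costs are known, and $(\theta_0,\theta_x,\beta,\rho,\sigma)$ is estimated with sufficiently small error at most $\epsilon$. Then a policy built from the estimate has regret $O(\epsilon)$ and uses $O(L^{3/2})$ bits.

The proofs are in Appendix E. Storing $k$ bounded numbers at precision $(NT)^{-O(1)}$ gives $(NT)^{O(k)}$ states. By Theorem 3(b), every polynomial regret rate, including the $(NT)^{-1/2}$ rate of GQ's leading term, requires $k=\Omega(\sqrt{\log NT})$.

## 5. Conclusion

For Gaussian autoregressive demand, the stockout history can be compressed to order $\sqrt{\log(1/\epsilon)}$ numbers or $\log^{3/2}(1/\epsilon)$ bits. Both orders are optimal.

The results are asymptotic and assume positive dependence. The regret lower bound uses an end-of-season order, whereas Theorems 1 and 2 do not. We have not determined the exact leading constants, or whether the regret lower bound holds without an end of season.

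---

## Appendix A. Organization of the Appendix

Appendices B–E prove the theorems and corollaries from Lemmas 1–3. Appendix F states the two classical facts we use, and Appendix G proves Lemmas 1–3.

Let $\varphi$ be the standard normal density, and define
$$g(u,v)=\frac1s\varphi\Big(\frac{v-\rho u}s\Big),\qquad Kf(v)=\int f(u)g(u,v)\,du,\qquad T_af=K(\mathbb I_{(a,\infty)}f).$$
We also apply $K$ to measures, so that $p_c=K\mu_c$. Write $\|f\|^2=\int f^2/\varphi$. This norm dominates the $L^1$ norm. Finally, put $\operatorname{Vd}(w)=\prod_{i<j}(w_i-w_j)$.

## Appendix B. Proof of Theorem 1

### B.1 Step 1: The Lower Bound for Every Summary

Take $n=2k$ and $I=[-b,b]$. Let $\varsigma_1\ge\dots\ge\varsigma_{2k}$ be the singular values of $D\Psi(0)$. Their product is at most $\varsigma_1^k\varsigma_{k+1}^k$, so Lemma 3 gives
$$\varsigma_{k+1}\ge\varsigma:=\rho^{8k^2/3}e^{-Ck^{3/2}}.$$
Let $H=e^{Ck}$ bound the second derivative of $\Psi$. Consider the sphere of radius $\varsigma/H$ in the span of the first $k+1$ right singular vectors. For large $k$, it lies in $[-b,b]^n$.

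By the Borsuk–Ulam theorem, $f_n(c)=f_n(-c)$ for some $c$ on this sphere. Taylor's formula gives
$$|\Psi(c)-\Psi(-c)|\ge2\varsigma|c|-H|c|^2=\varsigma^2/H.$$
Each coordinate of this difference is at most $\mathrm{TV}(p_c,p_{-c})$ in absolute value. The defect is therefore at least $\rho^{16k^2/3}e^{-Ck^{3/2}}$, which proves (a).

### B.2 Step 2: Matching Moments Leaves a Ratio of Determinants

Suppose $\zeta=\mu_c-\mu_{c'}$ annihilates all polynomials of degree at most $k$. Expand it as in (3).

If $n\le k$, apply (1) to all $n+1$ paths and the functions $w^n,\dots,1$. The determinant is $\mathbb E[\operatorname{Vd}(w);\mathcal E]>0$. Hence every $a_t$ vanishes, and $c=c'$.

Now let $n>k$. For $1\le j\le k+1$, define $d_j=\mathbb E[\operatorname{Vd}(w);\mathcal E]>0$ using the $j$ youngest paths. Note that $d_1=1$.

Fix a Borel set $A$ and put $\psi(u)=\Pr(\rho u+s\xi\in A)$. Differentiating the Gaussian density gives $\|\psi^{(j)}\|_\infty\le(\rho/s)^j\sqrt{j!}$. All divided differences of $\psi$ are therefore bounded by $C$.

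Fix $j\le k$ and put $t_*=n-j+1$. Form the determinant with columns $\zeta,\Gamma_{t_*},\dots,\Gamma_n$ and rows $\psi,w^{j-1},\dots,1$. It equals $\zeta(\psi)d_j$. When its first column is expanded by (3), only the indices $t<t_*$ contribute. For these indices, the determinant inside (1) is a Vandermonde product times a divided difference of $\psi$. Conditioning at time $t_*$ gives
$$|\zeta(\psi)|\,d_j\le C\sum_{t<t_*}|a_t|\int \chi_t(v)G(v)\,dv.\tag{6}$$
Here $\chi_t$ is the density of path $t$ at time $t_*$, on survival before $t_*$. For $v>\bar c_{t_*}$, the function $G(v)$ equals $\mathbb E[\operatorname{Vd}(w);\mathcal E]$ for the $j$ youngest paths together with an older path located at $v$ at time $t_*$. Otherwise $G(v)=0$.

We need three estimates. First, apply (2) to the prefixes of length $t_*-1$. Lemma 1 then gives
$$\sum_{t<t_*}|a_t|\chi_t(v)\le e^{Ck}e^{-v^2/3}.$$

Second, $\chi_{t_*-1}=K\nu_{t_*-1}\ge C^{-1}e^{-v^2/s^2}$. Since $d_{j+1}=\int\chi_{t_*-1}G$,
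$$\int e^{-v^2/s^2}G(v)\,dv\le Cd_{j+1}.$$

Third, on $\mathcal E$ the older path contributes at most $|w_0+b|^j$ to the Vandermonde product. Dropping all constraints on that path and using independence gives $G(v)\le d_j(|v|+b+\sqrt j)^j$. Hence
$$\int e^{-v^2/12}G(v)\,dv\le e^{Ck\log k}d_j.$$

Apply Hölder's inequality to the last two estimates, with weights $s^2/4$ and $1-s^2/4$. Since $1/4+1/12=1/3$, inequality (6) becomes
$$|\zeta(\psi)|\le e^{Ck\log k}\,(d_{j+1}/d_j)^{s^2/4}\qquad\text{for every }j\le k.\tag{7}$$

### B.3 Step 3: One of the Ratios Is Small

We have $K\Gamma_t=T_{\bar c_n}\cdots T_{\bar c_{t+1}}K\nu_t$ and $\|K\nu_t\|\le C$. Build the exterior product of $K\Gamma_{n-k},\dots,K\Gamma_n$ one period at a time. The $r$-th step applies one operator $T_a$ to $r$ vectors and then adds a source. Lemma 5 gives
$$\|K\Gamma_{n-k}\wedge\dots\wedge K\Gamma_n\|\le C^{k+1}\prod_{r=1}^k\rho^{r(r-1)/2}=C^{k+1}\rho^{(k^3-k)/6}.$$

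Let $\mathrm{He}_i$ be the monic Hermite polynomial of degree $i$. Integration against it is a functional of norm $\sqrt{i!}$, and $(K\Gamma_t)(\mathrm{He}_i)=\rho^i\Gamma_t(\mathrm{He}_i)$. Pairing the exterior product with $\mathrm{He}_k,\dots,\mathrm{He}_0$ therefore yields
$$d_{k+1}\le\rho^{k^3/6}e^{Ck^2\log k}.$$
The $k$ ratios in (7) have product $d_{k+1}$. One of them is thus at most $\rho^{k^2/6}e^{Ck\log k}$. Taking the supremum over $A$ gives
$$\mathrm{TV}(p_c,p_{c'})\le\rho^{s^2k^2/24}e^{Ck\log k},$$
which proves (b).

### B.4 Step 4: Windows

Take $n=k+1$, $c=(0,b,\dots,b)$ and $c'=(b,\dots,b)$. Let $\psi(u)=\Pr(\rho u+s\xi>0)$, which is strictly increasing. Equations (1)–(2), applied to paths 0 and 1, give
$$\mu_{c'}(\psi)-\mu_c(\psi)=\frac{\omega_1}{z(c)z(c')}\,\mathbb E[\psi(w_0)-\psi(w_1);\mathcal E].$$
Here $\omega_1>0$ does not depend on $k$, and the integrand is positive. With probability at least $e^{-Ck}$, the event $\mathcal E$ holds and the two paths lie in $[b+3,b+4]$ and $[b+1,b+2]$ at times $2,\dots,n$. This proves (c). ∎

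## Appendix C. Proof of Theorem 2

### C.1 Step 1: Lower Bound

By (5) with $I=[-b,b]$, each ball covers threshold vectors of length $n$ of volume at most $\epsilon^n\rho^{-n^3/3}e^{Cn^{5/2}}$. The cube has volume $(2b)^n$, so
$$\log\mathcal N(\epsilon)\ge nL-\ell n^3/3-Cn^{5/2}.$$
Take $n=\lfloor\sqrt{L/\ell}\rfloor$.

### C.2 Step 2: Upper Bound

We cover $\mathcal P$ in the stronger norm $\|\cdot\|$. Put $j=\lceil\sqrt{L/(2\ell)}\rceil$. For $n\ge j$, Lemma 1 gives
$$p_c=T_{c_n}\cdots T_{c_{n-j+1}}f,\qquad \|f\|+\|f\|_\infty\le e^{Cj}.$$

For $a,a'\in[-b,b]$, we have $\|(T_a-T_{a'})f\|\le C|a-a'|\,\|f\|_\infty$. Each $T_a$ is a contraction in $\|\cdot\|$ and in $L^1$, and $\|T_af\|_\infty\le C\|f\|_1$. Rounding the last $j$ thresholds to a grid of mesh $\epsilon e^{-Cj}$ therefore changes the displayed product by at most $\epsilon$. The logarithm of the grid size is at most $j(L+Cj)$. For $n<j$, such a grid alone suffices, because $c\mapsto p_c$ is then $e^{Cj}$-Lipschitz.

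At each grid point, the image of the ball $\{\|f\|\le e^{Cj}\}$ is an ellipsoid. Suppose exactly $r$ of its semiaxes, $\varsigma_1,\dots,\varsigma_r$, exceed $\epsilon$. Comparing volumes in their span gives a $2\epsilon$-cover of size at most $\prod_{i\le r}(3\varsigma_i/\epsilon)$. By Lemma 5, its logarithm is at most
$$r(L+Cj)-\frac{j\ell\, r(r-1)}2\le\frac{(L+Cj)^2}{2j\ell}.$$
Adding the grid cost gives $\sqrt2L^{3/2}/\sqrt\ell+CL$. Moving the centers into $\mathcal P$ and rescaling $\epsilon$ by a constant preserves this bound. ∎

## Appendix D. Proof of Theorem 3

### D.1 Step 1: A Policy from a Cover

Let $q$ be the conditional density of $\rho D_{t-1}+\sigma\xi_t$. It belongs to the set $\mathcal Q$ of densities of $\rho m+\tau U$, where $|m|\le m_{\max}$ and $U$ has density $p\in\mathcal P$. By Section 2.2, $\mathcal Q$ is closed under Bayesian updating.

Use the metric $d(q,q')=\int(1+|v|)\,|q(v)-q'(v)|\,dv$. Cauchy–Schwarz and Gaussian smoothing give
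$$d(q,q')\le C(\|p-p'\|+|m-m'|).$$
By Appendix C.2, $\mathcal Q$ contains an $\epsilon$-net of the size claimed in (a).

Since $D_t\le C+\rho D_{t-1}+\sigma|\xi_t|$, the value of any policy given $\rho D_0+\sigma\xi_1=v$ is at most $C(1+|v|)$ in absolute value. Every policy's value is therefore $C$-Lipschitz in $q$. So are the optimal value $J^*(x,y,q)$ and the optimal action values, which are suprema of policy values. These satisfy the Bellman equation of the belief MDP, whose expected rewards are bounded on $\mathcal Q$.

Our policy maintains a nominal belief. After an uncensored period, this is the exact belief, which $W_t$ determines. After a censored period, it is the net point held in memory. The policy takes an $\epsilon$-greedy action at its nominal belief. It then stores the net point nearest to the update that a stockout would produce.

Let $\Lambda<\infty$ be the supremum of its regret over $(x,y,q)$, when its initial nominal belief is the true belief $q\in\mathcal Q$. Rounding the next belief changes the optimal continuation value by at most $C\epsilon$. It changes the value of the policy's own continuation by at most $C\epsilon$ as well. The Bellman equation gives
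$$\Lambda\le\epsilon+\gamma(\Lambda+2C\epsilon).$$
Thus $\Lambda=O(\epsilon)$, and rescaling $\epsilon$ proves (a).

### D.2 Step 2: The Final Order Reveals the Belief

Assume Assumption 1 and fix the policy's random seed. Consider the event that periods $1,\dots,n$ are ordinary and censored, and period $n+1$ is final. On this event, the shifts $x=(x_1,\dots,x_n)$ determine the actions, the thresholds $c$, the baseline $m_{n+1}$ and the final memory value. Given $x$, the event has probability at least $e^{-Cn}$, by Lemma 1.

The final period starts with no inventory. Its demand has survival function
$$S(y)=S_c\big((y-m_{n+1})/\tau\big),\qquad y\ge0.$$
Let $o(\kappa)$ be the policy's order at cost $\kappa$, and put $\widehat S(y)=\Pr_\kappa(o(\kappa)>y)$. Because $\kappa$ is uniform, the expected final reward is
$$\int_0^{y_{\max}}\mathbb E_\kappa\big[(S(y)-\kappa)\,\mathbb I[o(\kappa)>y]\big]\,dy\le\int_0^{y_{\max}}\Big(S\widehat S-\frac{\widehat S^2}2\Big)dy.$$
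Ordering the critical fractile earns $\int_0^{y_{\max}} S^2/2$, and rational orders approach this value. The policy therefore loses at least
$$\tfrac12\|S-\widehat S\|^2_{L^2[0,y_{\max}]}.\tag{8}$$
Changing the final order affects no other reward, so this loss counts toward regret.

### D.3 Step 3: Counting the Histories One Memory Value Can Serve

For $\delta\in(0,1)$, call $x$ *good* if (8) is at most $\delta^2$. Classify good points by three items:

- their action sequence, of which there are at most $C^n$;
- their final memory value;
- the cell containing $m_{n+1}$ in a grid of mesh $\delta$ on $[-m_{\max},m_{\max}]$.

The action sequence determines the last sales figure. Hence $\widehat S$ is the same throughout a class.

Fix a point $m^\circ$ in the class's cell and put $I=([0,y_{\max}]-m^\circ)/\tau\subseteq[-b,b]$. The functions $S_c$ are uniformly Lipschitz, so $\|S_c-S_{c'}\|_{L^2(I)}\le C\delta$ within the class. For a fixed action sequence, $x\mapsto c$ is affine and triangular, with determinant $\pm\tau^{-n}$. Summing (5) over classes gives
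$$\Pr(x\text{ is good})\le M\delta^{n-1}\rho^{-n^3/3}e^{Cn^{5/2}}.\tag{9}$$
This bound survives averaging over the seed. Step 2 also gives, for a constant $C_0$,
$$\mathrm{Regret}\ge e^{-C_0n}\delta^2\Pr(x\text{ is not good}).$$

Take $n=\lfloor\sqrt{L/(2\ell)}\rfloor$ and $\delta^2=2\epsilon e^{C_0n}$. Regret at most $\epsilon$ forces the probability in (9) to be at least $1/2$. Hence
$$\log M\ge\frac{nL}2-\frac{\ell n^3}3-CL^{5/4}\ge\frac1{3\sqrt2}\frac{L^{3/2}}{\sqrt\ell}-CL^{5/4}.$$
We never used the way the memory value was computed. ∎

## Appendix E. Proofs of Corollaries 1 and 2

**Corollary 1.** The threshold vectors with the given length and moments form a compact set. Choose its lexicographically first element, and let $q'$ be the corresponding belief. For large $k$, Theorem 1(b), Lemma 1 and Cauchy–Schwarz give
$$d(q,q')\le\delta:=C\rho^{s^2k^2/50}.$$
By Appendix D.1, an action that is $\delta$-greedy at $q'$ is $C\delta$-greedy at $q$. Taking such actions in every period loses at most $C\delta/(1-\gamma)$. Small $k$ is covered by enlarging $C$. ∎

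**Corollary 2.** Part (a) follows by solving Theorem 3(b) for $\epsilon$.

For (b), apply Theorem 3(a) to the estimated model. The constants in its proof are locally bounded in the parameters. Given the past, the Gaussian variables defining $D_t$ in the two models have Kullback–Leibler divergence at most $C\epsilon^2(1+D_{t-1}^2)$. Under any policy, the chain rule bounds the divergence through period $t$ by $Ct\epsilon^2$.

Rewards have uniformly bounded second moments. The Hellinger bound on differences of expectations shows that the expected rewards in period $t$ differ by at most $C\epsilon\sqrt t$. The two models thus assign every policy values within $C\epsilon$ of each other. ∎

## Appendix F. Key Lemmas

**Lemma 4 (Karlin and McGregor 1959).** Start independent copies of a one-dimensional diffusion, possibly killed at a boundary, at $u_1>\dots>u_r$. Let $\tilde g$ be its time-one transition density. On the event that none is killed and no two meet, their endpoints have density $\det[\tilde g(u_i,v_j)]$ on $v_1>\dots>v_r$.

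For our diffusion, this determinant is strictly positive. Killing at zero replaces $g(x,y)$ by $g(x,y)-g(x,-y)$ and can only remove paths. Hence, for decreasing positive vectors $x$ and $y$,
$$\det[g(x_i,y_j)]\ge\det[g(x_i,y_j)-g(x_i,-y_j)]\ge0.\tag{10}$$

**Lemma 5 (Mehler's formula; Horn 1950).** In the norm $\|\cdot\|$, the operator $K$ is self-adjoint with eigenvalues $1,\rho,\rho^2,\dots$. For a compact operator $T$, the norm $\|\wedge^rT\|$ is the product of its $r$ largest singular values, and it is submultiplicative in $T$. Since truncation is an orthogonal projection,
$$\|\wedge^r(T_{a_1}\cdots T_{a_j})\|\le\rho^{jr(r-1)/2}.$$

## Appendix G. Proofs of Lemmas

### G.1 Proof of Lemma 1

Put $h_c=p_c/\varphi$ and $\Lambda=\max\{2b/s^2,\,1/(s(1-\rho))\}$. We show by induction that $(\log h_c)'\le\Lambda$ on $[-b,\infty)$. For the empty run, this derivative is $-\rho^2v/s^2\le\Lambda$.

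Append a threshold $a$. By reversibility, the new function is proportional to $\int_a^\infty h_c(u)g(v,u)\,du$. Its logarithmic derivative is $\rho\,\mathbb E(u-\rho v)/s^2$, where $u$ has density proportional to the integrand.

Because $h_c(u)e^{-\Lambda u}$ is nonincreasing, this law is stochastically below $N(\rho v+\Lambda s^2,s^2)$ conditioned to exceed $a$. For $v\ge-b$, the center of that normal law is at least $b\ge a$. Conditioning therefore raises its mean by at most $s$. The derivative is at most $\rho\Lambda+\rho/s\le\Lambda$, which completes the induction.

Since $p_c\le\sup g$, it follows that $p_c(v)\le C\varphi(v)e^{\Lambda v}$ for $v\ge-b$. The measure $\mu_c$ is supported on $[-b,\infty)$, so $p_c(v)\le g(-b,v)$ for $v<-b$. Both bounds are at most $Ce^{-v^2/3}$. The same support property gives $S_c(b)\ge\Pr(s\xi>2b)$. ∎

### G.2 Proof of Lemma 2

(a) By independence and multilinearity, (1) holds with $\mathcal E$ replaced by the event that all the paths survive.

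On survival, a new path starts strictly below every older path. If two paths later meet, exchange their continuations at the first meeting, breaking ties by a fixed rule. By the strong Markov property, this involution preserves the law. It also preserves joint survival, because both paths face the same future barriers. It reverses the sign of the determinant, so meetings contribute zero.

Without meetings, older paths stay above younger ones. Lemma 4, applied period by period, gives $\Pr(\mathcal E)>0$.

(b) On the event $\{U_r>c_r\text{ for all }r\le n\}$, consider the last time $t\ge1$ with $U_t\le\bar c_t$. Paths with no such time contribute $\Gamma_0$. For the others, set
$$\omega_t=\Pr(U_r>c_r\text{ for }r\le t,\ U_t\le\bar c_t).$$
This is positive exactly when $c_t<c'_t$. In that case, let $\nu_t$ be the law of $U_t$ conditional on the displayed event. By the Markov property, the paths whose last such time is $t$ contribute $\omega_t\Gamma_t$.

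Repeat the argument for $c'$. The two constructions define sources at disjoint sets of times. Where $c_t=c'_t$, take $\nu_t=\delta_{c_t}$. ∎

### G.3 Proof of Lemma 3

Let $\psi_i(u)$ be the average of $\Pr(\rho u+s\xi>y)$ over $y\in I_i$, and let $\psi_n=1$. Then $\Psi_i(c)=\mu_c(\psi_i)$ for $i<n$. We first prove that, for every barrier and every family of sources,
$$\det[\Gamma_t(\psi_i)]_{i,t=0}^n\ge\rho^{n^3/3}e^{-Cn^{5/2}}.\tag{11}$$
Put $a=b+1$.

**Step 1: Reduction to the endpoints.** Fix $w_0>\dots>w_n\ge-b$. By row subtraction and multilinearity, $\det[\psi_i(w_t)]$ is the average, over independent uniform $y_i\in I_i$, of
$$\int_{v_0>y_0\ge v_1>\dots>y_{n-1}\ge v_n}\det[g(w_t,v_i)]\,dv.$$
The integrand is positive. Restrict each $y_i$ to the middle third of $I_i$. Restrict $v_i$ to lie within $|I|/(3n)$ of the $i$-th partition point, counted from the right starting at $0$. These restrictions have total weight at least $e^{-Cn\log n}$. They give $|v_i|<2a$ and $\operatorname{Vd}(v)\ge e^{-Cn^2\log n}$.

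Write
$$g(w,v)=g_1(w)\,g_2(v)\exp\{\rho(w+a)(v+2a)/s^2\},$$
where $g_1(w)\ge e^{-C(1+w^2)}$ and $g_2(v)\ge1/C$ on the relevant range. Expand the exponential and apply the Cauchy–Binet formula. Generalized Vandermonde determinants at ordered positive points all have one sign, so every term is nonnegative. The lowest-degree term is
$$(\rho/s^2)^{n(n+1)/2}\operatorname{Vd}(w)\operatorname{Vd}(v)\Big/\prod_{j\le n}j!.$$
By (1), the determinant in (11) is therefore at least
$$e^{-Cn^2\log n}\,\mathbb E\big[\operatorname{Vd}(w)e^{-C|w|^2};\mathcal E\big].\tag{12}$$

**Step 2: A harmonic test function.** For $y\in\mathbb R^r$, define
$$h(y)=\prod_iy_i\prod_{i<j}(y_i^2-y_j^2),\qquad \mathcal W_r=\{y_1>\dots>y_r>0\}.$$
The polynomial $h$ has degree $r^2$, is antisymmetric, and is odd in each coordinate. Its Laplacian has the same symmetries, so it is divisible by $h$. Having lower degree, the Laplacian is zero.

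Let $x\in\mathcal W_r$, $\lambda>0$ and $\varkappa=1+2\lambda s^2$. Apply (10) and expand the determinant over signed permutations. This gives
$$
\begin{aligned}
\int_{\mathcal W_r}\det[g(x_i,y_j)]\,h(y)e^{-\lambda|y|^2}dy
&\ge\int_{\mathbb R^r}\prod_ig(x_i,y_i)\,h(y)e^{-\lambda|y|^2}dy\\
&=\varkappa^{-r/2-r^2}\rho^{r^2}h(x)\,e^{-\lambda\rho^2|x|^2/\varkappa}.
\end{aligned}\tag{13}
$$
The equality follows by completing the square and using the mean-value property of $h$.

For $1\le t\le n$, let $y^t\in\mathbb R^t$ list the positions at time $t$ of paths $0,\dots,t-1$, each reduced by $a$. Let $\mathcal E_t$ be the event that these paths survive without meeting up to time $t$, and that $y^t\in\mathcal W_t$. Define
$$\Phi_t(\eta)=\mathbb E\big[h(y^t)e^{-\eta|y^t|^2};\mathcal E_t\big].$$

On $\mathcal E_n$, path $n$ starts at least one unit below all the others. Thus $\mathcal E$ holds, $\operatorname{Vd}(w)\ge\operatorname{Vd}(y^n)$, and $|w|^2\le2|y^n|^2+Cn$. Moreover,
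$$h(y^n)\le\operatorname{Vd}(y^n)\,(2|y^n|)^{n(n+1)/2}\le\operatorname{Vd}(y^n)\,e^{|y^n|^2+Cn^2\log n}.$$
So (12) is at least $e^{-Cn^2\log n}\Phi_n(\eta_*)$ for a constant $\eta_*>0$.

**Step 3: The cost of adding one path.** Let $r=t+1\le n$. We claim that, for every $\eta>0$,
$$\Phi_{t+1}(\eta)\ge\rho^{r^2}e^{-C(\eta r^2+r/\eta)}\,\Phi_t(\rho\eta).\tag{14}$$

On $\mathcal E_t$, let $u$ list the positions of paths $0,\dots,t$ at time $t$, and put $x_i=u_i+a$. The old coordinates of $x$ equal $y_i^t+2a$, and the new one lies in $[1,2a-1]$. No old factor of $h$ decreases, and every new factor is at least 1. Hence $x\in\mathcal W_r$ and
$$h(x)\ge h(y^t),\qquad |x|^2\le\rho^{-1/2}|y^t|^2+Cr.\tag{15}$$

Write the next positions as $v_j=y_j+a$, and put $\vartheta=(1+\rho)a/s^2$. Then
$$g(u_i,v_j)=g(x_i,y_j)\exp\{-\vartheta y_j+\vartheta\rho x_i-\vartheta^2s^2/2\}.$$
The extra factors pull out of the determinant, and $e^{\vartheta\rho x_i}\ge1$.

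Set $\lambda=\eta\rho^{-1/2}$, so that $\vartheta y_j\le(\lambda-\eta)y_j^2+C/\eta$. By Lemma 4, the conditional contribution to $\Phi_{t+1}(\eta)$ is at least $e^{-Cr-Cr/\eta}$ times the left side of (13). Combining (13) with (15) gives (14), since $\lambda\rho^{3/2}=\rho\eta$ and $r\le\eta r^2+r/\eta$.

Now choose $\eta_t=\eta_*\max\{\rho^{n-t},n^{-1/2}\}$. Then $\rho\eta_{t+1}\le\eta_t$, and
$$\sum_{t\le n}\big(\eta_tt^2+t/\eta_t\big)\le Cn^{5/2}.$$
Each $\Phi_t$ is nonincreasing in $\eta$, and $\Phi_1(\eta_*)$ is a positive constant. Iterating (14) gives $\Phi_n(\eta_*)\ge\rho^{n^3/3}e^{-Cn^{5/2}}$. This proves (11).

**Step 4: Injectivity, derivatives and volume.** If $\Psi(c)=\Psi(c')$, then $\mu_c-\mu_{c'}$ annihilates $\psi_0,\dots,\psi_n$. By (3) and (11), every $a_t$ is zero. Hence $c=c'$.

Put
$$F_i(c)=z(c)\mu_c(\psi_i)=\int_{u>c}\psi_i(u_n)\prod_{t=1}^ng(u_{t-1},u_t)\,du,\qquad u_0=0.$$
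Its first and second partial derivatives are bounded by $C$. Indeed, $g$ and its first derivatives are bounded, and $\int|\partial_ug(u,v)|\,dv\le C$. Since $F_n=z(c)\ge e^{-Cn}$, the derivative bounds for $\Psi_i=F_i/F_n$ follow.

Take $\bar c=c$ and $\nu_t=\delta_{c_t}$. Then
$$F_i=\Gamma_0(\psi_i),\qquad \partial F_i/\partial c_t=-\pi_t\,\Gamma_t(\psi_i),$$
where $\pi_t$ is the density of $U_t$ at $c_t$ on the event of the first $t-1$ stockouts. Keeping the earlier positions in $[b+1,b+2]$ shows that $\pi_t\ge e^{-Ct}$. The quotient rule gives
$$|\det D\Psi(c)|=z(c)^{-(n+1)}\Big(\prod_{t=1}^n\pi_t\Big)\det[\Gamma_t(\psi_i)].$$
Since $z(c)\le1$, inequality (11) yields (4).

Finally, under the hypothesis of (5), Cauchy–Schwarz places $\Psi(A)$ in a cube of side $\delta\sqrt{n/|I|}$. Injectivity, the change-of-variables formula and (4) give (5). ∎

## References

Allik, B., Miller, C., Piovoso, M. and Zurakowski, R. (2016). The Tobit Kalman filter: An estimator for censored measurements. *IEEE Transactions on Control Systems Technology* 24.

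Bensoussan, A., Çakanyıldırım, M. and Sethi, S. (2007). A multiperiod newsvendor problem with partially observed demand. *Mathematics of Operations Research* 32.

Braden, D. and Freimer, M. (1991). Informational dynamics of censored observations. *Management Science* 37.

DeVore, R., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica* 63.

Fasano, A., Rebaudo, G., Durante, D. and Petrone, S. (2021). A closed-form filter for binary time series. *Statistics and Computing* 31.

Feng, P. and Meng, C. (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

Grabiner, D. (1999). Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 35.

Gundem, K. and Qi, Z. (2025). Offline dynamic inventory and pricing strategy: Addressing censored and dependent demand. arXiv:2504.09831.

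Han, Y., Fan, X., Zhang, J. and Zhou, Z. (2026). Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Horn, A. (1950). On the singular values of a product of completely continuous operators. *Proceedings of the National Academy of Sciences* 36.

Hsu, D., Lee, W. S. and Rong, N. (2007). What makes some POMDP problems easy to approximate? *NeurIPS*.

Kara, A. and Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research* 23.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics* 9.

Kutay, E., Eryilmaz, A. and Shroff, N. (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Pineau, J., Gordon, G. and Thrun, S. (2003). Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*.

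Qin, H., Simchi-Levi, D. and Zhu, R. (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Subramanian, J., Sinha, A., Seraj, R. and Mahajan, A. (2022). Approximate information state for approximate planning and reinforcement learning in partially observed systems. *Journal of Machine Learning Research* 23.

Zhu, Y. and Lu, Y. (2026). A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191.
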